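\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Flag}{Flag}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title[Centered Grassmannian feasibility]{Centered Grassmannian feasibility turns NP-hard at $\Theta(\min(n,k^2))$ constraints}
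\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lai, Lim, and Tang proved that linear programming over the Grassmannian $\Gr(k,n)$ is NP-hard. For $k\le n/2$, which we assume, their constraints are \emph{centered}: they hold at the barycenter $(k/n)I$. We show how few centered constraints such a result can use. Any $c\min(n,k^2)$ of them have a common solution in $\Gr(k,n)$, where $c>0$ is absolute. A system of $\min\{n,\binom{k+2}{2}\}$ may have none, and deciding this is NP-hard when $k\ge n^\theta$ for a fixed $\theta>0$. The latter number is the exact threshold for infeasibility when $n\ge Ck^4\log 2k$. These results extend to the flag models used by the same authors. We also show that linear images of $\Gr(k,n)$ of dimension $o(\min(n,k^2))$ are almost convex. Finally, for $n\ge k^2\log \ee k$ and $n^\theta\le m\le ck^2$, the best relative error to which the optimal value of a linear program with $m$ centered equations can be computed in polynomial time is $\Theta(\sqrt m/k)$, unless $\mathrm{P}=\mathrm{NP}$.
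\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The Grassmannian and its convex hull have the matrix descriptions
\begin{align*}
\Gr(k,n)&=\{X\in\Sy^n: X^2=X,\ \tr X=k\},\\
\conv\Gr(k,n)&=\{X\in\Sy^n: 0\preceq X\preceq I,\ \tr X=k\}.
\end{align*}
Linear programming (LP) over the second set is semidefinite programming (SDP). Over the first, Lai, Lim, and Tang showed that even feasibility is NP-hard, and they extended this to flag manifolds \cite[Theorems~2.2 and 2.3]{LLT}. Their Grassmannian instances consist of the $\binom n2$ equations $x_{ij}=0$, $i<j$, and an inequality $x_{ii}+x_{jj}\le1$ for each edge of a graph.

When $k\le n/2$, all these constraints hold at the barycenter $(k/n)I$ of the manifold. We call such constraints \emph{centered}, and we ask how few of them suffice for hardness. For unrestricted constraints the count can be lowered by padding, since one equation such as $\sum_{i>n'}x_{ii}=0$ confines $X$ to a smaller Grassmannian. Centered constraints cannot do this. The least number of them that can be infeasible is the least codimension of a subspace of $\Sy^n$ that contains $I$ but no orthogonal projection of rank $k$.

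The question concerns linear images of $\Gr(k,n)$, the real case of the joint $k$-numerical range \cite{CLP}. Images in the plane are convex for $n\ge3$; see \cite{Bri} for $k=1$ and \cite{LT} for general isotropy orbits. In higher dimension the SDP relaxation is exact under a noncrossing hypothesis on eigenvalues \cite{CDRS}. Over the Stiefel manifold it is exact for up to $n-k$ constraints \cite{SX}. The closest earlier work is the rank reduction of Barvinok and Pataki \cite{Bar95,Bar01,Pat}. Given $m$ equations solvable in $\conv\Gr(k,n)$, it produces a solution with only $O(\sqrt m)$ eigenvalues outside $\{0,1\}$. Tantipongpipat et al.\ \cite{TSSMV} used this to approximate fair principal component analysis within a factor $1-O(\sqrt m/k)$. But rounding the remaining eigenvalues breaks the equations, so rank reduction alone gives no feasible point on the manifold.

We will show that exact solutions exist for up to a constant times $\min(n,k^2)$ centered constraints (Theorem~\ref{thm:feas}), and that NP-hardness sets in at this order when $k$ is at least a fixed power of $n$ (Theorem~\ref{thm:hard}). If also $n\ge Ck^4\log2k$, a single constraint separates the two: with $\binom{k+2}2-1$ constraints the answer is always yes, and with $\binom{k+2}2$ it is NP-hard to determine.

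The existence proof reaches well beyond the barycenter. Theorem~\ref{thm:convex} says that a linear image of $\Gr(k,n)$ in $\R^m$, $m\le n$, contains its entire convex hull shrunk about the image of the barycenter by a factor
\[
1-O\biggl(\frac{\sqrt m}{k}+\sqrt{\frac mn\log\frac{\ee n}{m}}\biggr),
\]
whenever this factor is nonnegative. This bounds the error of the SDP relaxation. When $n\ge k^2\log\ee k$ and $n^\theta\le m\le ck^2$, no polynomial-time algorithm improves on the order of this error unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:inapprox} and Corollary~\ref{cor:approx}).

\subsection{Conventions and background}\label{sec:note}

We write $\Sy^n$ for the real symmetric matrices, $\langle A,B\rangle=\tr(A^\tp B)$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the spectral norm. The constants $c,C,c_0,C_0,C_1$ and those implied by $O(\cdot)$ are positive and absolute; $c$ and $C$ may differ between statements.

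Throughout, $\cM=\Flag(k_1,\dots,k_p,n)$ is the set of $X\in\Sy^n$ having eigenvalue $a_j$ with multiplicity $k_j-k_{j-1}$, where $0=k_0<k_1<\dots<k_{p+1}=n$ and
\begin{equation}\label{eq:model}
a_1>\dots>a_p>a_{p+1}=0,\qquad a_1<2a_p,\qquad k\coloneqq k_p\le n/2.
\end{equation}
The first two conditions are those of \cite{LLT}. The Grassmannian is the case $p=1$, $a_1=1$, where the third can be arranged by passing to $I-X$. The barycenter of $\cM$ is $\bar aI$, where $\bar a=\tr(X)/n$ satisfies
\[
ka_p/n\le\bar a\le ka_1/n<a_p.
\]

\begin{definition}[Centered LP]
A linear equation or inequality is \emph{centered} if it holds at $\bar aI$. For a feasible LP whose objective has extreme values $f_{\min}$ and $f_{\max}$ on the feasible set, a number $\hat f$ approximates the optimal value with \emph{relative error} $\varepsilon$ if $|\hat f-f_{\max}|\le\varepsilon(f_{\max}-f_{\min})$.
\end{definition}

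We will use three standard facts.
\begin{enumerate}[\upshape (a)]
\item\label{f:pat} \cite{Pat} Given $0\preceq U\preceq I$ and $m\ge1$ linear functionals, there is $0\preceq U'\preceq I$ with the same trace, the same values of the functionals, and $\rank U'\le\tr U+2\sqrt m$. Indeed, if an extreme point of the set of such $U'$ has $r$ eigenvalues in $(0,1)$, then $\binom{r+1}2\le m+1$.
\item\label{f:bar} \cite{Bar01} Let $k\ge1$ and $\ell\ge k+2$. If an affine subspace of $\Sy^\ell$ of codimension at most $\binom{k+2}2$ meets the positive semidefinite cone in a nonempty bounded set, then that set contains a matrix of rank at most $k$.
\item\label{f:bro} (Brouwer) A continuous map $F$ from the closed unit ball of a Euclidean space to that space has a zero if $\langle A,F(A)\rangle>0$ whenever $\|A\|=1$.
\end{enumerate}

\section{Centered LP is NP-hard over Grassmann and flag manifolds}\label{sec:hard}

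Both reductions start from max-cut. Consider a graph with $\nu$ vertices, none isolated, $h$ edges, and maximum cut $\kappa$. Then $\nu\le2h$ and $\kappa\ge h/2$. Let $M\in\R^{h\times\nu}$ be its signed incidence matrix. By convexity,
\begin{equation}\label{eq:cut}
\max_{z\in[-1,1]^\nu}\|Mz\|^2=4\kappa,\qquad \max_{z\in[-1,1]^\nu}\|Mz\|_1=2\kappa,
\end{equation}
and both maxima are attained at the sign vector of a maximum cut. By H\aa stad's theorem \cite{Has}, given the graph and a positive integer $r$, it is NP-hard to distinguish $\kappa\ge r$ from $\kappa<0.95r$.

\begin{theorem}[Centered feasibility is NP-hard]\label{thm:hard}
Let $m=\min\{n,\binom{k+2}2\}$.
\begin{enumerate}[\upshape (i)]
\item For every $\cM$ satisfying \eqref{eq:model}, some system of $m$ centered equations has no solution in $\cM$.
\item Fix $\theta>0$. For each large $n$, let $\cM$ satisfy \eqref{eq:model} and $k_1\ge n^\theta$, with rational parameters computable in time polynomial in $n$. It is NP-hard to decide whether $m$ rational centered equations have a solution in $\cM$.
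\end{enumerate}
\end{theorem}

\begin{proof}
Let $X'$ be the leading $(k+1)\times(k+1)$ block of $X$. The system $Xe_1=\bar ae_1$ is infeasible since $\bar a$ is not an eigenvalue of $X$. The system $X'=\bar aI$ is infeasible since $\rank X=k$. This proves (i).

For (ii), choose $n$ polynomial in the size of the graph so that $k_1\ge\max(200,\nu+h)$. Call $\{n-2i+1,n-2i+2\}$ the $i$th pair of coordinates, and define linear functions of $X$ by
\[
z_i=2x_{n-2i+1,\,n-2i+2}/a_1,\quad i=1,\dots,\nu,\qquad b=\beta\,(0,Mz,0,\dots,0),
\]
with $\beta>0$ chosen below. As $0\preceq X\preceq a_1I$, we have $z\in[-1,1]^\nu$ on $\cM$. Our system and an associated number $\rho>0$ are
\begin{align}
Xe_1&=\bar ae_1+b, &\rho&=\bar a(a_p-\bar a), &&\text{if } n\le\tbinom{k+2}2,\label{eq:sysA}\\
X'&=\bar aI+e_1b^\tp+be_1^\tp, &\rho&=\bar a^2, &&\text{if } n>\tbinom{k+2}2,\label{eq:sysB}
\end{align}
where $b$ has length $n$ or $k+1$ respectively. There are $m$ equations, and they are centered because $z=0$ at $\bar aI$.

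Every solution has $\|b\|^2\ge\rho$. For \eqref{eq:sysA}, this is the $(1,1)$ entry of $X^2\succeq a_pX$. For \eqref{eq:sysB}, the right side has eigenvalues $\bar a\pm\|b\|$ and $\bar a$, and it must be singular.

Conversely, we claim that every $z\in[-0.99,0.99]^\nu$ with $\|b\|^2=\rho$ comes from a solution. Below, $u_i$ denotes a unit vector supported on the $i$th pair. Twice the product of its two entries can be any number in $[-1,1]$.

For \eqref{eq:sysA}, put $w=\bar ae_1+b$. The matrix $ww^\tp/\bar a$ has first column $w$ and nonzero eigenvalue $a_p$. Add to it the matrices $a_1u_iu_i^\tp$, $i\le\nu$, with $u_i$ chosen to produce $z_i$. Place the remaining $k-\nu-1$ nonzero eigenvalues on unused diagonal positions. There is room because $n-k\ge\nu+h$.

For \eqref{eq:sysB}, we have $n\ge100k$, so $\bar a\le a_1/100$. Write the right side as $\sum_{i=1}^k\mu_iw_iw_i^\tp$ with orthonormal $w_i$, where $\mu_1=\dots=\mu_{k-1}=\bar a$ and $\mu_k=2\bar a$. Let $\alpha_1\ge\dots\ge\alpha_k$ be the prescribed nonzero eigenvalues, and set
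\[
y_i=\sqrt{\mu_i}\,w_i+\sqrt{\alpha_i-\mu_i}\,u_i\in\R^n,\qquad X=\sum_{i=1}^ky_iy_i^\tp .
\]
The $y_i$ are orthogonal with $\|y_i\|^2=\alpha_i$, so $X\in\cM$, and $X'$ is as required. For $i\le\nu$ we have $\alpha_i-\mu_i\ge0.99a_1$, so $u_i$ can be chosen to produce $z_i$. This proves the claim.

Now take a rational $\beta$ with $0.95\le\rho/(4\beta^2r)\le0.98$. If $\kappa<0.95r$, then $\|b\|^2<\rho$ on all of $\cM$ by \eqref{eq:cut}, and the system is infeasible. If $\kappa\ge r$, then since $0.99^2>0.98$, the claim applies to a multiple of an optimal sign vector.
\end{proof}

Over the Grassmannian, hardness of approximation persists with fewer equations. Let $s=\nu+h$ and suppose $2s\le k$. Consider
\begin{equation}\label{eq:LP}
\begin{aligned}
\operatorname{maximize}&\quad f(X)=\sum_{i=1}^{2s}x_{ii}+2\sum_{i=2s+1}^{k+s}x_{ii}\\
\operatorname{subject~to}&\quad (x_{ij})_{i,j\le2s}\in\biggl\{\begin{bmatrix}tI&D\\D&tI\end{bmatrix}: t\in\R,\ D=\diag\Bigl(\frac z2,\frac{Mz}4\Bigr),\ z\in\R^\nu\biggr\},\\
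&\quad X\in\Gr(k,n).
\end{aligned}
\end{equation}
The set in braces is a subspace containing $I$. It is therefore described by at most $\binom{2s+1}2\le3s^2$ centered equations.

\begin{theorem}[Centered LP is hard to approximate]\label{thm:inapprox}\leavevmode
\begin{enumerate}[\upshape (i)]
\item The optimal value of \eqref{eq:LP} is $2(k-s)+\nu+\kappa$.
\item Fix $\theta>0$. For each large $n$, let $k\le n/2$ and $n^\theta\le m\le k^2$ be computable in time polynomial in $n$. It is NP-hard to approximate, with relative error $c\sqrt m/k$, the optimal value of a feasible LP over $\Gr(k,n)$ with at most $m$ centered equations.
\end{enumerate}
\end{theorem}

\begin{proof}
Write a feasible point as $X=YY^\tp$ with $Y^\tp Y=I_k$. Let $Y_1$ consist of the first $2s$ rows of $Y$, and $Y_2$ of the next $k-s$. The eigenvalues of $Y_1Y_1^\tp$ are $t\pm d_{ii}$. They lie in $[0,1]$, so $|d_{ii}|\le1/2$ and $z\in[-1,1]^\nu$. The matrix $Y_2^\tp Y_2\preceq I-Y_1^\tp Y_1$ has rank at most $k-s$. Its trace is thus at most the sum of the $k-s$ largest eigenvalues of $I-Y_1^\tp Y_1$, which is $k-s-\sum_i(t-|d_{ii}|)$. By \eqref{eq:cut},
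\[
f(X)=2st+2\|Y_2\|^2\le2(k-s)+\|z\|_1+\tfrac12\|Mz\|_1\le2(k-s)+\nu+\kappa .
\]

For equality, take $t=1/2$ and an optimal sign vector $z$, and put $u=h-\kappa\le s$. The prescribed block has $s-u$ orthonormal eigenvectors with eigenvalue $1$, and $2u$ further ones $w_1,\dots,w_{2u}$ with eigenvalue $1/2$. Its other eigenvalues vanish. Let the columns of $Y$ be the former eigenvectors, the vectors
\[
(w_j+e_{2s+j})/\sqrt2,\qquad (w_{u+j}+e_{k+s+j})/\sqrt2,\qquad j=1,\dots,u,
\]
and the $e_i$ with $2s+u<i\le k+s$. These are $k$ orthonormal vectors in $\R^n$. The matrix $YY^\tp$ is feasible and has value $s+2(k-s-u/2)=2(k-s)+\nu+\kappa$.

For (ii), choose $n$ polynomially large so that $\nu+h\le\sqrt m/2$. Replace the graph by enough disjoint copies to have $\sqrt m/4\le s\le\sqrt m/2$. Then $2s\le k$, $3s^2\le m$, and $\kappa\ge s/6$. Since $0\le f\le2k$, relative error $c\sqrt m/k$ determines $\kappa$ to within $2c\sqrt m\le48c\kappa$. For small $c$ this decides H\aa stad's gap problem.
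\end{proof}

The SDP relaxation of \eqref{eq:LP} has the feasible point $\diag(\frac12I_{2s},I_{k-s},0)$, of value $2k-s$. For a disjoint union of triangles this exceeds the optimal value by $s/6$. So the relaxation can have relative error of order $\sqrt m/k$, with no complexity assumption.

\section{Centered equations have pseudorandom solutions}\label{sec:random}

In this section and the next, $\cL\subseteq\Sy^n$ is a space of traceless matrices of dimension $m$, where $1\le m\le n$, and $\Pi$ is the orthogonal projection onto $\cL$. Put
\[
\cB=\cL+\R I,\qquad \eta=\eta(m,n)=\sqrt{\frac mn\log\frac{\ee n}m},\qquad \psi(x)=\frac{x}{1-x+x^2}.
\]
The function $\psi$ is a bounded substitute for the identity:
\begin{equation}\label{eq:psi}
|\psi(x)|\le1\ \text{ for all } x,\qquad \psi(x)\le0\ \text{ for } x\le0,\qquad \psi(x)\ge x\ \text{ for } x\le1.
\end{equation}
We will find a matrix $H$ with $\Pi(HH^\tp)=0$ that looks random to every $\psi(B)$, $B\in\cB$, at once. Since $B$ may be arbitrarily large, we cannot take a net in $\cB$. We count algebraically instead, comparing volume with degree as in \cite{Gro}.

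\begin{lemma}[Covering]\label{lem:net}
Let $q=\dim\cB\le n$, $x\in\R^n$, and $0<\rho\le1$. The set $\{\psi(B)x:B\in\cB\}$ contains a $\rho\|x\|$-net of size at most $\bigl(16\ee n/(q\rho^2)\bigr)^q$.
\end{lemma}

\begin{proof}
Assume $\|x\|=1$. Let $\zeta=\exp(\pi\mathrm i/3)$ and $x'=2\zeta x/\sqrt3$. For $B\in\cB$, the vector $R(B)=(B-\zeta I)^{-1}x'$ has norm at most $4/3$ and imaginary part $\psi(B)x$. Regard $R$ as a rational map on the complexification of $\cB$, and let $V\subseteq\mathbb C^n$ be the Zariski closure of its image. It is irreducible of dimension $d$, with $1\le d\le q$.

We claim that $\deg V\le\binom nd$. Choose a complex affine $d$-plane $\Lambda$ in the domain on which $R$ has generic rank $d$. Then $R|_\Lambda$ has finite nonempty fibers over a dense Zariski open subset of $V$. A generic affine $(n-d)$-plane $\Lambda'\subseteq\mathbb C^n$ meets $V$ in $\deg V$ points, all in that subset. Each gives an isolated solution of
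\[
(B-\zeta I)u=x',\qquad (B,u)\in\Lambda\times\Lambda'.
\]
These are $n$ equations of bidegree at most $(1,1)$ on $\mathbb C^d\times\mathbb C^{n-d}$. By the multihomogeneous B\'ezout theorem \cite{MS}, they have at most $\binom nd$ isolated solutions.

The $2d$-dimensional volume of $V$ in a ball of radius $r$ is at most $\deg V\cdot\pi^dr^{2d}/d!$. By Lelong's inequality, it is at least $\pi^dr^{2d}/d!$ if the center lies on $V$; see \cite{Chi} for both facts. Take a $\rho$-separated subset of $R(\cB)$. The open balls of radius $\rho/2$ about its points are disjoint and lie in the ball of radius $2$ about $0$. Hence it has at most $\binom nd(4/\rho)^{2d}\le(\ee n/q)^q(4/\rho)^{2q}$ points. The imaginary parts of a maximal such subset form the required net.
\end{proof}

The Gaussian estimates and the decoupling argument in the next proof are standard \cite{DS,Ver}.

\begin{proposition}[Pseudorandom solution]\label{prop:H}
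There are $c_0$, $C_1$, and an integer $C_0>400$ with the following property. If $m\le c_0n$ and $\ell=C_0m$, then some $H\in\R^{n\times\ell}$ satisfies $\Pi(HH^\tp)=0$, $H^\tp H\succeq\frac14I$, and
\[
H^\tp\psi(B)H\preceq\Bigl(\frac{\tr\psi(B)}n+C_1\eta\Bigr)I\qquad\text{for all }B\in\cB.
\]
\end{proposition}

\begin{proof}
Let $G\in\R^{n\times\ell}$ have independent $N(0,1/n)$ entries. We claim that if $C_0$ is large, and $c_0$ is then small, each of the following holds with probability at least $9/10$:
\begin{gather}
\text{all singular values of $G$ lie in $[3/4,5/4]$},\label{eq:G1}\\
\|\Pi(GG^\tp)\|\le5\sqrt{m\ell}/n,\label{eq:G2}\\
\|AG\|\ge\tfrac12\sqrt{\ell/n}\,\|A\|\quad\text{for all }A\in\cL,\label{eq:G3}\\
\Xi\coloneqq\sup_{B\in\cB}\Bigl\|G^\tp\psi(B)G-\frac{\tr\psi(B)}nI\Bigr\|_2=O(\eta).\label{eq:G4}
\end{gather}

The singular values lie within $\sqrt{\ell/n}+t$ of $1$ except with probability $2\ee^{-nt^2/2}$, which gives \eqref{eq:G1}. For a unit $A\in\cL$ we have $\E\langle A,GG^\tp\rangle^2=2\ell/n^2$, because $\tr A=0$. Summing over an orthonormal basis of $\cL$ and applying Markov's inequality gives \eqref{eq:G2}.

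For a unit $A$, the quantity $\sqrt n\|AG\|$ is a $1$-Lipschitz function of standard Gaussians with mean square $\ell$. So it lies in $[0.9\sqrt\ell,1.1\sqrt\ell]$ except with probability $2\ee^{-c\ell}$. Take a union bound over a $\frac14$-net of the unit sphere of $\cL$, of size at most $9^m$. On the whole sphere the quantity is then at most $\frac43\cdot1.1\sqrt\ell$, and hence at least $(0.9-1.1/3)\sqrt\ell$. This gives \eqref{eq:G3}.

For \eqref{eq:G4}, let $G'$ be an independent copy of $G$. The matrix $G^\tp\psi(B)G-(G')^\tp\psi(B)G'$ is the symmetric part of $(G-G')^\tp\psi(B)(G+G')$, and $(G\pm G')/\sqrt2$ are again independent copies of $G$. By Jensen's inequality,
\[
\E\,\Xi\le2\,\E\sup_B\|(G')^\tp\psi(B)G\|_2\le4\,\E\sup_B\max_{z,z'}\langle G'z',\psi(B)Gz\rangle,
\]
where $z,z'$ range over a $\frac14$-net of the unit sphere of $\R^\ell$, of size at most $9^\ell$. Condition on $G$ and apply Lemma~\ref{lem:net} to each $x=Gz$ with $\rho=\sqrt{m/n}$. The resulting nets have size at most $N$, where $\log N=O(n\eta^2)$. Up to an error $\rho\|G\|_2\|G'\|_2$, the last supremum is a maximum of at most $81^\ell N$ centered Gaussians, each of variance at most $\|G\|_2^2/n$. As $\E\|G\|_2\le2$,
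\[
\E\,\Xi\le8\Bigl(2\rho+\sqrt{2\log(81^\ell N)/n}\Bigr)=O(\eta),
\]
and Markov's inequality gives \eqref{eq:G4}.

Fix $G$ satisfying \eqref{eq:G1}--\eqref{eq:G4}. For $A\in\cL$ with $\|A\|\le1$, put $H_A=(I+A)G$. Since $|\tr(G^\tp A^3G)|\le\|AG\|^2$, we get from \eqref{eq:G2} and \eqref{eq:G3} that
\begin{equation}\label{eq:HA}
\begin{aligned}
\langle A,\Pi(H_AH_A^\tp)\rangle&=\langle A,GG^\tp\rangle+2\|AG\|^2+\tr(G^\tp A^3G)\\
&\ge\|AG\|\bigl(\|AG\|-10\sqrt{m/n}\bigr).
\end{aligned}
\end{equation}
This is positive when $\|A\|=1$, by \eqref{eq:G3} and $C_0>400$. So fact~(\ref{f:bro}) gives an $A$ with $\Pi(H_AH_A^\tp)=0$. Set $H=H_A$. Then \eqref{eq:HA} yields $\|H-G\|=\|AG\|\le10\sqrt{m/n}\le10\eta$, and the other two assertions follow from \eqref{eq:G1}, \eqref{eq:G4}, and $\|\psi(B)\|_2\le1$.
\end{proof}

We will use $H$ only through the following low-rank object.

\begin{definition}[Buffer]\label{def:buffer}
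A matrix $Y$ with $n$ rows is a \emph{buffer} if $\Pi(YY^\tp)=0$, $\|Y\|^2=2k$, and $Y^\tp\psi(B)Y\preceq\frac12I$ for every $B\in\cB$ with at most $k+m$ positive eigenvalues.
\end{definition}

\begin{corollary}[Buffers of low rank]\label{cor:buffer}
Let $m\le c_0n$ and $\varepsilon=(k+m)/n+C_1\eta$.
\begin{enumerate}[\upshape (i)]
\item If $16k\varepsilon\le t\le2m$, there is a buffer of rank at most $t+2\sqrt m$.
\item If $16k\varepsilon\le1$ and $m=\binom{k+2}2-1$, there is a buffer of rank at most $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (ii) put $t=1$. The conditions $0\preceq Z\preceq I$, $\tr Z=t$, and $\Pi(HZH^\tp)=0$ on $Z\in\Sy^\ell$ hold at $(t/\ell)I$. By fact~(\ref{f:pat}) in case (i), and fact~(\ref{f:bar}) in case (ii), they hold at some $Z$ with the stated rank bound. In case (ii) the condition $Z\preceq I$ is automatic.

Let $Y_0=HZ^{1/2}$, so $\|Y_0\|^2\ge t/4$. If $B$ has at most $k+m$ positive eigenvalues, then $\tr\psi(B)\le k+m$ by \eqref{eq:psi}, and so $Y_0^\tp\psi(B)Y_0\preceq\varepsilon I$. Since $8k\varepsilon/t\le1/2$, the matrix $\sqrt{2k}\,Y_0/\|Y_0\|$ is a buffer.
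\end{proof}

\section{Grassmannian LP with few constraints is almost convex}\label{sec:convex}

We now produce exact solutions. We look for them among the planes $\ee^AW$, $A\in\cL$, for one well-chosen $k$-plane $W$. The behavior of these planes as $A\to\infty$ is governed by a Hilbert--Mumford weight, and deducing existence from positivity of such weights is the idea of Kempf and Ness \cite{KN}. Placing a buffer inside $W$ is what controls the weights.

\begin{proposition}[Exact solutions from a buffer]\label{prop:exact}
Let $Y$ be a buffer of rank at most $k$.
\begin{enumerate}[\upshape (i)]
\item If $0\preceq U\preceq I$, $\tr U=(1-\gamma)k$, $\gamma\in[0,1]$, and $\rank U+\rank Y\le k$, then $\Pi X=\Pi U/(1+\gamma)$ for some $X\in\Gr(k,n)$.
\item If $\cM$ satisfies \eqref{eq:model}, then $\Pi X=0$ for some $X\in\cM$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i) take $\cM=\Gr(k,n)$. In (ii) take $U=0$ and $\gamma=1$, and rescale so that $a_p=1$. Put $T=\Pi U/(1+\gamma)$ and fix $\xi>0$. By compactness, it suffices to find $X\in\cM$ with $\|\Pi X-T\|\le2\xi$.

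\emph{Step 1: a generic plane.} For $B\in\cB$, let $N_B$ be the sum of the eigenspaces of $B$ with nonpositive eigenvalues. Let $N$ be the union of the $N_B$ over all $B\in\cB$ with more than $k+m$ positive eigenvalues. This is a semialgebraic cone of dimension at most $(m+1)+(n-k-m-1)=n-k$.

Let $W_0$ be a $k$-plane containing the columns of $U$ and $Y$. For each unit $w\in W_0$, the set of $Q\in\mathrm O(n)$ with $Qw\in N$ has codimension at least $k$, while $w$ ranges over a sphere of dimension $k-1$. So there are $Q$ arbitrarily near $I$ for which $W=QW_0$ contains no nonzero vector of $N$. Put $\tilde Y=QY$ and $\tilde U=QUQ^\tp$. Take $Q$ so near $I$ that
\begin{equation}\label{eq:pert}
\|\Pi(\tilde Y\tilde Y^\tp)\|\le\xi,\qquad \|\Pi(\tilde U-U)\|\le\xi,\qquad \tilde Y^\tp\psi(B)\tilde Y\preceq I
\end{equation}
for all $B$ in Definition~\ref{def:buffer}. The last can be achieved uniformly in $B$ because $\|\psi(B)\|_2\le1$.

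Fix subspaces $W_1\subset\dots\subset W_p=W$ with $\dim W_j=k_j$. Writing $P(\cdot)$ for the orthogonal projection onto a subspace, define the continuous map
\[
X:\cL\to\cM,\qquad X(A)=\sum_{j=1}^p(a_j-a_{j+1})P(\ee^AW_j).
\]

\emph{Step 2: weights.} Fix a unit $A\in\cL$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and use coordinates in a corresponding orthonormal eigenbasis. The \emph{pivot} of a nonzero vector is the index of its first nonzero coordinate. Let $J_j$ be the set of pivots of vectors in $W_j$. Then $|J_j|=k_j$ and $J_j\subseteq J_p$.

If the columns of $R$ form a basis of $W_j$, the Cauchy--Binet formula gives
\[
\langle A,P(\ee^{tA}W_j)\rangle=\frac12\frac{d}{dt}\log\det(R^\tp\ee^{2tA}R)=\frac12\frac{d}{dt}\log\sum_{|J|=k_j}(\det R_J)^2\exp\Bigl(2t\sum_{i\in J}\lambda_i\Bigr),
\]
where $R_J$ consists of the rows indexed by $J$. The logarithm is convex in $t$, and $\det R_{J_j}\ne0$ by echelon form. Hence the expression is nondecreasing in $t$, with limit at least $\sum_{i\in J_j}\lambda_i$. Put
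\[
\tau=-\min_{i\in J_p}\lambda_i,\qquad B=A+\tau I,\qquad \Sigma=\sum_{i\in J_p}(\lambda_i+\tau).
\]
All terms of $\Sigma$ are nonnegative, $a_p=1$, and $\sum_j(a_j-a_{j+1})k_j=n\bar a$. So $\langle A,X(tA)\rangle$ increases to a limit
\begin{equation}\label{eq:weight}
\omega(A)\ge\Sigma-n\bar a\tau .
\end{equation}
A vector of $W$ with the largest pivot lies in $N_B$. By Step 1, $B$ therefore has at most $k+m$ positive eigenvalues.

\emph{Step 3: lower bounds on $\Sigma$.} We claim that if a matrix $F$ has columns in $W$ and satisfies $F^\tp\psi(B/\beta)F\preceq I$ for all $\beta>0$, then $\langle B,FF^\tp\rangle\le\Sigma$.

The subspaces $\{z:(Fz)_1=\dots=(Fz)_i=0\}$, $i=0,\dots,n$, form a chain with steps of codimension at most one. In an orthonormal basis adapted to this chain, the basis vectors $z$ with $Fz\ne0$ have images with distinct pivots, all in $J_p$. Suppose $y=Fz$ has pivot $i$, and let $\beta=\lambda_i+\tau\ge0$. Then $y$ lies in the span of eigenvectors of $B$ with eigenvalues at most $\beta$. If $\beta=0$, this gives $y^\tp By\le0$. If $\beta>0$, then \eqref{eq:psi} gives
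\[
y^\tp By\le\beta\,y^\tp\psi(B/\beta)y\le\beta .
\]
Summing over the basis proves the claim.

The claim applies to $F=\tilde Y$ by \eqref{eq:pert}, and to $F=\tilde U^{1/2}$ because $\psi\le1$. Thus
\begin{equation}\label{eq:two}
\Sigma\ge2k\tau-\xi,\qquad \Sigma\ge\langle A,U\rangle+(1-\gamma)k\tau-\xi .
\end{equation}
In (i) we have $n\bar a=k$. Adding $\gamma$ times the first inequality to the second gives $\Sigma-k\tau\ge\langle A,T\rangle-\xi$. In (ii) we have $\sigma\coloneqq n\bar a/(2k)\le1$ by \eqref{eq:model}, so $\Sigma\ge\sigma\Sigma\ge n\bar a\tau-\xi$. In both cases \eqref{eq:weight} yields
\[
\omega(A)\ge\langle A,T\rangle-\xi .
\]

\emph{Step 4: a zero.} The sets $\{A:\langle A,X(tA)-T\rangle>-2\xi\}$ are open in the unit sphere of $\cL$, increase with $t$, and cover that sphere. One of them is therefore the whole sphere. For this $t$, fact~(\ref{f:bro}) gives a zero of $A\mapsto\Pi X(tA)-T+2\xi A$ in the unit ball. At that zero, $\|\Pi X(tA)-T\|\le2\xi$.
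\end{proof}

When $k$ is large compared with $m$, no buffer is needed. It is enough to count directions of negative curvature, as is customary for low-rank and Stiefel problems \cite{BVB,SX}.

\begin{lemma}[Large rank]\label{lem:large}
Let $\cM$ satisfy \eqref{eq:model}, $0<\delta\le1$, and $m\le\delta k/8$. If $\tr U=n\bar a$ and $\delta\bar aI\preceq U\preceq a_pI$, then $\Pi X=\Pi U$ for some $X\in\cM$.
\end{lemma}

\begin{proof}
Let $X$ minimize $\frac12\|\Pi(X-U)\|^2$ over $\cM$, and suppose $A=\Pi(X-U)\ne0$. Differentiate along $\ee^{tK}X\ee^{-tK}$ with $K$ skew-symmetric. The first derivative shows that $A$ and $X$ commute, so in a suitable orthonormal basis $A=\diag(\lambda_i)$ and $X=\diag(\alpha_i)$. The second derivative is
\[
\|\Pi(KX-XK)\|^2-2\sum_{i<j}K_{ij}^2(\lambda_i-\lambda_j)(\alpha_i-\alpha_j)\ge0 .
\]
As $\Pi$ has rank $m$, at most $m$ pairs $i<j$ have $(\lambda_i-\lambda_j)(\alpha_i-\alpha_j)>0$.

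We have $\sum_i\lambda_i(\alpha_i-u_{ii})=\|A\|^2>0$ and $\sum_i(\alpha_i-u_{ii})=0$. By summation by parts, some set $S=\{i:\lambda_i>t\}$ satisfies
\[
\sum_{i\in S}(\alpha_i-u_{ii})>0>\sum_{i\notin S}(\alpha_i-u_{ii}).
\]
Since $0\le u_{ii}\le a_p$, both $\{i\in S:\alpha_i>0\}$ and $\{j\notin S:\alpha_j=0\}$ are nonempty. The product of their sizes is at most $m$, so each has at most $m$ elements. Hence $|S|\ge n-k-m\ge n/4$, and
\[
2a_pm>\sum_{i\in S}\alpha_i>\delta\bar a|S|\ge\delta ka_p/4 .
\]
This contradicts $m\le\delta k/8$.
\end{proof}

Given $m\le n$ linear functionals on $\Sy^n$, we choose $\cL$ of dimension $m$ containing the traceless parts of their coefficient matrices. The functionals then agree on any two matrices with the same trace and the same image under $\Pi$.

\begin{theorem}[Almost convexity]\label{thm:convex}
Let $1\le k\le n/2$, $1\le m\le n$, and
\begin{equation}\label{eq:delta}
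C\biggl(\frac{\sqrt m}k+\sqrt{\frac mn\log\frac{\ee n}m}\biggr)\le\delta\le1 .
\end{equation}
For every linear $\Phi:\Sy^n\to\R^m$ and every $U_0\in\conv\Gr(k,n)$, there is $X\in\Gr(k,n)$ with
\[
\Phi(X)=\Phi\Bigl((1-\delta)U_0+\delta\frac knI\Bigr).
\]
\end{theorem}

\begin{proof}
We need $\Pi X=(1-\delta)\Pi U_0$. If $m\le\delta k/8$, apply Lemma~\ref{lem:large}. Otherwise $t\coloneqq\delta k/4<2m$. For large $C$, \eqref{eq:delta} gives $m/n\le\eta^2\le c_0$ and
\[
\varepsilon=\frac{k+m}n+C_1\eta\le\frac{9\eta^2}\delta+C_1\eta\le\frac\delta{64}=\frac t{16k}.
\]
So Corollary~\ref{cor:buffer}(i) gives a buffer $Y$ of rank at most $\delta k/4+2\sqrt m$.

Put $\gamma=\delta/(2-\delta)\in[\delta/2,1]$. By fact~(\ref{f:pat}), there is $0\preceq U\preceq I$ with $\tr U=(1-\gamma)k$, $\Pi U=(1-\gamma)\Pi U_0$, and $\rank U\le(1-\gamma)k+2\sqrt m$. For $C\ge16$,
\[
\rank U+\rank Y\le k-\delta k/4+4\sqrt m\le k .
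\]
Proposition~\ref{prop:exact}(i) now applies, and $(1-\gamma)/(1+\gamma)=1-\delta$.
\end{proof}

\begin{theorem}[Few centered constraints are always feasible]\label{thm:feas}
Let $\cM$ satisfy \eqref{eq:model}. Any $m$ centered constraints have a common solution in $\cM$ if either
\begin{enumerate}[\upshape (i)]
\item $m\le c\min(n,k^2)$, or
\item $m<\binom{k+2}2$ and $n\ge Ck^4\log2k$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $m\ge1$. It suffices to find $X\in\cM$ with $\Pi X=0$, for then each constraint functional takes the same value at $X$ as at $\bar aI$.

In case (i), if $c$ is small, \eqref{eq:delta} holds with $\delta=1$. If $m\le k/8$, apply Lemma~\ref{lem:large} to $U=\bar aI$. Otherwise the preceding proof supplies a buffer of rank at most $k$, and Proposition~\ref{prop:exact}(ii) applies.

In case (ii), add trivial constraints so that $m=\binom{k+2}2-1$, whence $k\le m\le2k^2$. By taking $C$ large we make $k\eta$ smaller than any given absolute constant. Then $m\le c_0n$ and $16k\varepsilon\le16k(2\eta^2+C_1\eta)\le1$. Apply Corollary~\ref{cor:buffer}(ii) and Proposition~\ref{prop:exact}(ii).
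\end{proof}

Almost convexity also shows that the error in Theorem~\ref{thm:inapprox} has the right order.

\begin{corollary}[SDP attains relative error $O(\sqrt m/k)$]\label{cor:approx}
Let $k\le n/2$, $n\ge k^2\log\ee k$, and $1\le m\le ck^2$. Every LP over $\Gr(k,n)$ with $m$ centered equations is feasible, and the value $f_{\mathrm{sdp}}$ of its SDP relaxation satisfies
\[
0\le f_{\mathrm{sdp}}-f_{\max}\le\frac{C\sqrt m}k(f_{\max}-f_{\min}).
\]
For rational data, the optimal value can be approximated with relative error $O(\sqrt m/k)$ in polynomial time.
\end{corollary}

\begin{proof}
The hypothesis on $n$ gives $\log(\ee n)/n\le3/k^2$, so $\eta(m+1,n)=O(\sqrt m/k)$. Thus Theorem~\ref{thm:convex} applies to the $m$ equations together with the objective, for some $\delta=O(\sqrt m/k)$, and $\delta\le1/2$ if $c$ is small.

Let $f_0$ be the objective value at the barycenter. Taking $U_0=(k/n)I$ gives feasibility and $f_{\min}\le f_0$. Taking $U_0$ optimal for the relaxation gives $f_{\max}-f_0\ge(1-\delta)(f_{\mathrm{sdp}}-f_0)$. Hence
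\[
f_{\mathrm{sdp}}-f_0\le2(f_{\max}-f_{\min}),\qquad f_{\mathrm{sdp}}-f_{\max}\le\delta(f_{\mathrm{sdp}}-f_0),
\]
which proves the inequality.

Within the affine space defined by the equations and $\tr X=k$, the feasible set of the relaxation lies between the balls of radii $k/n$ and $\sqrt n$ about the barycenter. So the ellipsoid method \cite{GLS} computes $f_{\mathrm{sdp}}-f_0$ within a factor $1\pm1/k$ in polynomial time.
\end{proof}

\section{Conclusion}

For $m$ centered constraints on a Grassmann or flag manifold satisfying \eqref{eq:model}, our feasibility results are collected below. The last column assumes $k_1\ge n^\theta$, as in Theorem~\ref{thm:hard}; infeasible systems of that size exist without this assumption.
\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
\textsc{range} & \textsc{always feasible} & \textsc{NP-hard}\\\hline
$n\ge2k$ & $m\le c\min(n,k^2)$ & $m=\min\{n,\binom{k+2}2\}$\\
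$n\ge Ck^4\log2k$ & $m\le\binom{k+2}2-1$ & $m=\binom{k+2}2$
\end{tabular}
\end{center}
So the $\Theta(n^2)$ centered constraints in \cite{LLT} can be reduced to $\Theta(\min(n,k^2))$ and no further. For Grassmannian LP with $m$ centered equations, $n\ge k^2\log\ee k$, and $n^\theta\le m\le ck^2$, the plain SDP relaxation has the best polynomial-time error up to a constant factor, unless $\mathrm P=\mathrm{NP}$. This supports the case for convex relaxations made in \cite{LLT}.

Two questions remain. We do not know whether $\min\{n,\binom{k+2}2\}$ is the exact threshold for every $\Gr(k,n)$ with $k\le n/2$. Also, our existence proof uses Brouwer's theorem. It lets us approximate the optimal value in polynomial time, but it does not give a polynomial-time algorithm for finding a feasible point.

\end{document}
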